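# ALMOST SURE UNIFORM CONVERGENCE OF SAMPLE AVERAGE APPROXIMATION WITH ADAPTIVE IMPORTANCE SAMPLING: A SHARP GROWTH CONDITION ON THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider sample average approximation when each sampling density is chosen from the earlier samples and is positive where the integrand's envelope is. The integrand need only be Borel with an integrable envelope. Suppose that the approximation converges uniformly under independent sampling. We prove that, under adaptive sampling, almost sure pointwise convergence then implies almost sure uniform convergence, provided the $i$th importance weight is $O(i/\log\log i)$. The general form of this result contains the theorem of Feng et al. (2018), which requires a Lipschitz condition. A series test identifies exactly the monotone bounds on the weights that give this implication. For every other bound it can fail, even when each fixed bounded integrand obeys the strong law. Finally, if the strong law holds for convergent predictable integrands, then the uniform error and the optimal value have the same almost sure limits as under independent sampling.

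## 1 INTRODUCTION

Many problems in simulation and stochastic programming ask for the values or the minimum of a function

$$g(x)=\int_{\mathbb R^d}G(x,\xi)\,d\xi,\qquad x\in\mathscr X, \tag{1}$$

where $\mathscr X\subset\mathbb R^p$ is compact. Typically $G(x,\xi)=F(x,\xi)h(x,\xi)$ is a cost multiplied by a probability density. In adaptive importance sampling, $\xi_i$ is drawn from a density $\phi_i$ that is chosen after $\xi_1,\dots,\xi_{i-1}$ have been seen. The sample average approximation (SAA) of $g$ is

$$\widehat g_N(x)=\frac1N\sum_{i=1}^N\frac{G(x,\xi_i)}{\phi_i(\xi_i)}. \tag{2}$$

Uniform convergence of $\widehat g_N$ to $g$ is the usual route to consistency of optimal values and solutions (Shapiro et al. 2009).

Feng et al. (2018, Theorem 1) used a result of Andrews (1992) to show that almost sure pointwise convergence of (2) is uniform under a stochastic Lipschitz condition. That condition forces $G$ to be continuous in $x$, and so excludes integrands as simple as the indicator of an event that moves with $x$. Independent and identically distributed (iid) sampling needs no continuity. There, uniform convergence is the Glivenko–Cantelli property, characterized by Talagrand (1987).

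This paper determines how much of that freedom survives adaptation. We assume an integrable envelope and the usual support condition, and prove three results.

- Theorem 1 replaces the Lipschitz condition by uniform convergence under iid sampling, together with a condition on the largest weights. Both follow from the Lipschitz condition. The second holds whenever the $i$th weight is $O(i/\log\log i)$.
- Theorem 2 finds the almost sure limits of the uniform error and of the optimal value, assuming a scalar strong law for convergent predictable integrands. They equal the iid limits, even when the SAA is inconsistent. For such samplers the Glivenko–Cantelli property is therefore necessary as well as sufficient.
- Theorem 3 shows that the growth condition is exact among monotone bounds on the weights. In particular, $i/\log\log i$ cannot be multiplied by any factor that increases to infinity.

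Section 2 states these results and proves the first two. Section 3 treats optimal solutions and nuisance parameters. Section 4 gives moment conditions for the scalar strong law, and Section 5 applies them to normal distributions. Section 6 constructs the example behind Theorem 3.

Later work on (2) has kept some form of regularity. Zhang and Li (2024) obtained exponential bounds under bounded likelihood ratios and a calmness condition. Delyon and Portier (2018) and He et al. (2021) proved uniform laws for parametric adaptation and for stochastic root finding. For adaptively collected data, Bibaut et al. (2021) proved a maximal inequality under bracketing entropy and deterministic bounds on the weights, and Whitehouse et al. (2026) proved uniform martingale bounds under conditions of VC type. Several of these papers give rates, which we do not pursue. Our results concern almost sure convergence and need no bracketing, entropy bound, or continuity. We do not study the mixture-weighted estimator of Cornuet et al. (2012), for which see Marin et al. (2019).

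### 1.1 Online Learning and Classical Strong Laws

Uniform laws over all dependent processes are governed by sequential complexities, which can be much larger than their iid counterparts (Rakhlin et al. 2015). The gap narrows when the conditional distributions have bounded density ratios or bounded divergence from a reference measure. The data can then be coupled with iid samples by rejection sampling (Haghtalab et al. 2024; Block and Polyanskiy 2023).

Our proofs borrow from this area. Lemma 1 replaces blocks of data by iid draws, in the manner of the random playouts of Rakhlin et al. (2012). The potential in Lemma 5 is of follow-the-perturbed-leader type (Kalai and Vempala 2005), with artificial samples as the perturbation, as in Haghtalab et al. (2022). The passage from pathwise inequalities to martingale statements is studied by Rakhlin and Sridharan (2017). Lemma 2 is in the spirit of Talagrand's (1987) description of classes that are not Glivenko–Cantelli. For sums of independent variables, the scale $i/\log\log i$ and series over dyadic blocks are classical (Prokhorov 1959; Kuelbs and Zinn 1979).

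## 2 UNIFORM CONVERGENCE

Let $G$ be Borel on $\mathscr X\times\mathbb R^d$. Suppose that $|G(x,\xi)|\le H(\xi)$ for a finite Borel function $H$ with $\int H=1$. Up to scaling and changes on a null set, this says only that $\sup_x|G(x,\cdot)|$ is integrable. Let $\Xi=\{H>0\}$, let $\pi$ be the probability measure with density $H$, and write $\pi f=\int f\,d\pi$. Put

$$f_x=G(x,\cdot)/H\ \text{ on }\Xi,\qquad f_x=0\ \text{ off }\Xi,\qquad W_i=H(\xi_i)/\phi_i(\xi_i).$$

Then $|f_x|\le1$, $g(x)=\pi f_x$, and $\widehat g_N(x)=N^{-1}\sum_{i\le N}W_if_x(\xi_i)$. We call the $W_i$ the weights.

Let $\{\mathscr F_i\}$ be the natural filtration of the samples, so that $\phi_i$ is the conditional density of $\xi_i$ given $\mathscr F_{i-1}$. A sequence of random functions $\psi_i$ is *predictable* if $\psi_i(\xi)$ is a measurable function of $(\xi_1,\dots,\xi_{i-1},\xi)$. Measurable means universally measurable, and all measures are completed. This covers the suprema below and their integrals (Bertsekas and Shreve 1978, Chapter 7).

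**Assumption 1** With probability one, every $\phi_i$ is positive on $\Xi$.

Under this assumption, bounded predictable functions satisfy

$$\mathrm E[W_i\psi_i(\xi_i)\mid\mathscr F_{i-1}]=\pi\psi_i. \tag{3}$$

**Assumption 2** For each $x\in\mathscr X$, $\widehat g_N(x)\to g(x)$ with probability one.

Let $Z_1,Z_2,\dots$ be iid with law $\pi$, and let $\widetilde g_n(x)=n^{-1}\sum_{s\le n}f_x(Z_s)$. Define

$$\Delta_n=\mathrm E\|\widetilde g_n-g\|_\infty,\qquad \Delta=\inf_n\Delta_n,\qquad \vartheta_\infty=\sup_n\mathrm E\inf_x\widetilde g_n(x).$$

Since $n\Delta_n$ is subadditive, $\Delta_n\to\Delta$. The next assumption is the Glivenko–Cantelli property. It does not involve the sampler.

**Assumption 3** $\Delta=0$.

Call a positive, nondecreasing, deterministic sequence $\{b_i\}$ *tame* if

$$\sum_{k=1}^\infty\exp\left(-c\,2^k/b_{2^k}\right)<\infty\quad\text{for some }c>0. \tag{4}$$

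Constants and multiples of $i/\log\log(i+16)$ are tame. Every tame sequence satisfies $b_N/N\to0$. We say that nonnegative random variables $U_i$ have *excess at most $\varepsilon$* if, for some tame sequence,

$$\mathrm P\Big(\limsup_{N\to\infty}\frac1N\sum_{i=1}^N(U_i-b_i)_+\le\varepsilon\Big)\ge1-\varepsilon. \tag{5}$$

Let $H_\delta(\xi)=\sup_{\|x-x'\|\le\delta}|G(x,\xi)-G(x',\xi)|$. By raising it to $2H$ on a null set, we may take it to be Borel.

**Assumption 4** For every $\varepsilon>0$ there is $\delta>0$ such that the variables $H_\delta(\xi_i)/\phi_i(\xi_i)$ have excess at most $\varepsilon$.

Since $H_\delta\le2H$, Assumption 4 holds whenever $W_i=O(i/\log\log i)$ with probability one. The implied constant may be random.

**Theorem 1** Under Assumptions 1, 2, 3, and 4, $\|\widehat g_N-g\|_\infty\to0$ with probability one.

This contains Theorem 1 of Feng et al. (2018). Their Lipschitz condition gives

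$$H_\delta(\xi_i)/\phi_i(\xi_i)\le\gamma_i(\xi_i)\,\omega(\delta),$$

where $\omega(\delta)\to0$ as $\delta\to0$, the $\gamma_i(\xi_i)$ are integrable, and the limit superior of their averages is bounded by a constant. Hence Assumption 4 holds even without subtracting $b_i$. Taking expectations for $i=1$ gives $\int H_\delta\to0$. Thus $G(\cdot,\xi)$ is continuous for almost all $\xi$, and $G$ has a Borel version. Covering $\mathscr X$ by finitely many $\delta$-balls shows that the envelope is integrable and that $\Delta\le2\int H_\delta$. So Assumption 3 holds as well.

The second theorem uses neither Assumption 3 nor a growth bound. Instead it strengthens the pointwise law. The simplest strengthening would be the *fixed-integrand law*:

$$\frac1N\sum_{i=1}^NW_if(\xi_i)\to\pi f\quad\text{with probability one, for each bounded Borel }f. \tag{6}$$

Theorem 3 will show that (6) is not enough. We allow the integrand to be learned along the way.

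**Assumption 5** For every predictable sequence with $|\psi_i|\le1$ that converges pointwise to a possibly random limit $\psi$, we have $N^{-1}\sum_{i\le N}W_i\psi_i(\xi_i)\to\pi\psi$ with probability one.

Lemma 4 shows that (6) implies Assumption 5 when $W_i=O(i/\log\log i)$, and that every iid sampler satisfying Assumption 1 satisfies Assumption 5. Section 4 gives moment conditions.

**Theorem 2** Let Assumptions 1 and 5 hold. Here $\mathscr X$ may be any nonempty Borel set. Then, with probability one,

$$\|\widehat g_N-g\|_\infty\to\Delta\qquad\text{and}\qquad\inf_x\widehat g_N(x)\to\vartheta_\infty.$$

In particular, the SAA converges uniformly if and only if Assumption 3 holds. Its optimal value is consistent if and only if it is consistent under iid sampling.

**Theorem 3** For a nondecreasing deterministic sequence $b_i\ge1$, the following are equivalent.

(a) The sequence is tame.

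(b) For every integrand and sampler that satisfy Assumptions 1, 2, and 3 and $W_i\le b_i$ for all $i$, we have $\|\widehat g_N-g\|_\infty\to0$ with probability one.

(c) Statement (b) holds with Assumption 2 strengthened to (6).

Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). Section 6 proves that (c) implies (a). We prove Theorem 2 first, because the proof of Theorem 1 uses it.

### 2.1 Proof of Theorem 2

Let $\mathscr T$ be a nonempty Borel subset of a Euclidean space. Let $a(t)$ and $f_t(\xi)$ be Borel in their arguments and bounded by one in absolute value. Define

$$S_N=\sup_{t\in\mathscr T}\Big[a(t)+\frac1N\sum_{i=1}^NW_if_t(\xi_i)\Big],\qquad L_n=\mathrm E\sup_{t\in\mathscr T}\Big[a(t)+\frac1n\sum_{s=1}^nf_t(Z_s)\Big],$$

and let $L=\inf_nL_n$. Two lemmas will show that $S_N\to L$ with probability one. The first claim of the theorem is the case $t=(x,\pm1)$, $f_t=\pm f_x$, $a(t)=\mp g(x)$. The second is the case $t=x$, $f_t=-f_x$, $a=0$.

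**Lemma 1** Under Assumptions 1 and 5, $\limsup_NS_N\le L$ with probability one.

*Proof.* Fix $n$. For $r=1,\dots,n$, let $I_{N,r}=\{i:(r-1)N/n<i\le rN/n\}$.

We first establish a version of Fatou's lemma. Fix $r$, and let $\chi_N$ be random functions with $|\chi_N|\le4$ that depend only on the samples with index at most $(r-1)N/n$. We claim that, with probability one,

$$\limsup_N\frac nN\sum_{i\in I_{N,r}}W_i\chi_N(\xi_i)\le\pi\big(\limsup_N\chi_N\big). \tag{7}$$

For fixed $N_0$, put

$$\psi_i=\sup\{\chi_N:N\ge N_0,\ (r-1)N/n<i\},$$

with $\psi_i=-4$ if this set is empty. The sequence is predictable and increases to $\psi=\sup_{N\ge N_0}\chi_N$. Applying Assumption 5 to $\psi_i/4$ at both ends of $I_{N,r}$ gives

$$\frac nN\sum_{i\in I_{N,r}}W_i\psi_i(\xi_i)\to\pi\psi.$$

Also $\chi_N\le\psi_i$ when $N\ge N_0$ and $i\in I_{N,r}$. Letting $N_0\to\infty$ proves (7).

Now, for $r=0,\dots,n$, define

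$$V_{N,r}(z_{r+1},\dots,z_n)=\sup_t\Big[a(t)+\frac1N\sum_{i\le rN/n}W_if_t(\xi_i)+\frac1n\sum_{s>r}f_t(z_s)\Big],$$

and let $V_r=\limsup_NV_{N,r}$. Assumption 5 gives $N^{-1}\sum_{i\le N}W_i\to1$. So, with probability one, all the brackets above are bounded by 4 in absolute value for large $N$.

Fix $r\ge1$ and $z=(z_{r+1},\dots,z_n)$. Put $m_N=(n/N)\sum_{i\in I_{N,r}}W_i$, which tends to one, and

$$A_N(t)=a(t)+\frac1N\sum_{i\le(r-1)N/n}W_if_t(\xi_i)+\frac1n\sum_{s>r}f_t(z_s).$$

The bracket that defines $V_{N,r}(z)$ equals

$$\frac nN\sum_{i\in I_{N,r}}W_i\Big[A_N(t)+\frac1nf_t(\xi_i)\Big]+(1-m_N)A_N(t).$$

Consequently

$$V_{N,r}(z)\le\frac nN\sum_{i\in I_{N,r}}W_iV_{N,r-1}(\xi_i,z)+o(1).$$

Apply (7) with $\chi_N=V_{N,r-1}(\cdot,z)$ truncated to $[-4,4]$. The truncation has no effect for large $N$, so with probability one

$$V_r(z)\le\int V_{r-1}(z_r,z)\,\pi(dz_r).$$

By Fubini's theorem, with probability one this holds for $\pi^{n-r}$-almost every $z$. Therefore $\int V_r\,d\pi^{n-r}\le\int V_{r-1}\,d\pi^{n-r+1}$. Chaining these inequalities gives

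$$\limsup_NS_N=V_n\le\int V_0\,d\pi^n=L_n.$$

Since $n$ is arbitrary, the lemma follows. □

**Lemma 2** There are a Borel function $\psi$ with $|\psi|\le1$ and a constant $\kappa$ such that $\kappa+\pi\psi\ge L$ and, for every sampler, with probability one,

$$S_N\ge\kappa+\frac1N\sum_{i=1}^NW_i\psi(\xi_i)\quad\text{for all }N.$$

*Proof.* There is a measurable function $t_n$ of $(Z_1,\dots,Z_n)$ that attains the supremum in $L_n$ to within $1/n$ (Bertsekas and Shreve 1978, Proposition 7.50). Sorting the sample first makes $t_n$ symmetric in its arguments.

Along a subsequence, $a(t_n)$ and $f_{t_n}(Z_1)$ converge weakly in $L^2$. The first limit is invariant under finite permutations of the $Z_s$. By the Hewitt–Savage zero–one law it is a constant $\kappa$. The second limit is invariant under finite permutations that fix $Z_1$. By the same law, applied conditionally on $Z_1$, it equals $\psi(Z_1)$ for a Borel function $\psi$ with $|\psi|\le1$.

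By symmetry, $f_{t_n}(Z_s)$ converges weakly to $\psi(Z_s)$ for every $s$ along the same subsequence. Symmetry also gives $\mathrm E[a(t_n)+f_{t_n}(Z_1)]\ge L_n-1/n$, so $\kappa+\pi\psi\ge L$.

Weak limits preserve almost sure upper bounds. Hence, for every $m$ and all rational $\lambda_1,\dots,\lambda_m$,

$$\kappa+\sum_{s=1}^m\lambda_s\psi(z_s)\le\sup_t\Big[a(t)+\sum_{s=1}^m\lambda_sf_t(z_s)\Big] \tag{8}$$

for $\pi^m$-almost every $(z_1,\dots,z_m)$. Both sides are continuous in $\lambda$. So, outside one Lebesgue-null subset of $\Xi^m$, (8) holds for all real $\lambda$.

Every subvector of $(\xi_1,\dots,\xi_N)$ has a Lebesgue density and therefore avoids these null sets. Apply (8) to the samples that lie in $\Xi$, with coefficients $W_i/N$. The remaining samples have weight zero. □

Under Assumption 5, Lemma 2 gives $\liminf_NS_N\ge L$. Together with Lemma 1, this proves Theorem 2. □

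### 2.2 Proof of Theorem 1

We need four more lemmas. The first explains the series (4).

**Lemma 3** Let $\{b_i\}$ be tame and $\varepsilon>0$. There is $\eta\in(0,\varepsilon]$ such that every adapted sequence with $0\le Y_i\le b_i$ and $\mathrm E[Y_i\mid\mathscr F_{i-1}]\le\eta$ satisfies $\limsup_NN^{-1}\sum_{i\le N}Y_i\le\varepsilon$ with probability one.

*Proof.* Take $c$ from (4), and set $\lambda=4c/\varepsilon$ and $\eta=\min\{\varepsilon,ce^{-\lambda}\}$. For $y\in[0,1]$ we have $e^{\lambda y}\le1+e^\lambda y$. Successive conditioning therefore gives

$$\mathrm E\exp\Big(\frac{\lambda}{b_N}\sum_{i\le N}Y_i\Big)\le\exp(cN/b_N).$$

By Markov's inequality,

$$\mathrm P\Big(\sum_{i\le N}Y_i>\varepsilon N/2\Big)\le\exp(-cN/b_N).$$

This is summable along $N=2^k$. The Borel–Cantelli lemma and the monotonicity of the partial sums finish the proof. □

**Lemma 4** Suppose that Assumption 1 and (6) hold, and that the $W_i$ have excess at most $\varepsilon$ for every $\varepsilon>0$. Then Assumption 5 holds. In particular, it holds for every iid sampler that satisfies Assumption 1.

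*Proof.* Let $\psi_i\to\psi$ be as in Assumption 5. Fix $\varepsilon$, take $\{b_i\}$ from (5), and take $\eta$ from Lemma 3. Let $\{e_j\}$ be a countable set of Borel functions bounded by one that is dense in $L^1(\pi)$ among such functions.

Put $r_{ij}=|\psi_i-e_j|/2$. By (3), Lemma 3 applies for each $j$ to

$$Y_i=\min\{W_i,b_i\}\,r_{ij}(\xi_i)\,\mathbf 1\{\pi r_{ij}\le\eta\}.$$

On each path, choose $j$ with $\pi|\psi-e_j|<\eta$. By dominated convergence, the indicator equals one for large $i$. Almost surely on the event in (5), it follows that

$$\limsup_N\frac1N\sum_{i\le N}W_i|\psi_i-e_j|(\xi_i)\le4\varepsilon.$$

Combining this with (6) for $e_j$ bounds the limiting error in Assumption 5 by $5\varepsilon$, with probability at least $1-\varepsilon$. Now let $\varepsilon\to0$.

For an iid sampler, Kolmogorov's strong law gives (6). It also gives (5), with $b_i$ equal to a large constant. □

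The next lemma bounds a supremum, on every path, by a single predictable sum.

**Lemma 5** Let $\mu$ be a probability measure on $\mathbb R^d$, and let $f_t(\xi)\in[0,1]$ be jointly Borel. Fix $n$, and put $\Lambda=\mathrm E\sup_tn^{-1}\sum_{s\le n}f_t(\zeta_s)$, where the $\zeta_s$ are iid with law $\mu$. Let $\{b_i\}$ be positive and nondecreasing, and let $w_i\in[0,b_i]$ be adapted. Then there are predictable functions $\psi_i$ with $0\le\psi_i\le1$ and $\int\psi_i\,d\mu\le\Lambda$ such that, for all $N$,

$$\sup_t\sum_{i=1}^Nw_if_t(\xi_i)\le\sum_{i=1}^Nw_i\psi_i(\xi_i)+nb_N. \tag{9}$$

*Proof.* For $b\ge0$ and a bounded Borel function $u$ of $t$, define

$$\Phi_b(u)=\frac1n\sum_{m=0}^{n-1}\mathrm E\sup_t\Big[u(t)+b\sum_{s\le m}f_t(\zeta_s)\Big],$$

where the expectation is over the $\zeta_s$ only. This functional is convex in $u$. It satisfies $\Phi_b(u)\ge\sup_tu(t)$ and $\Phi_{b'}(u)\le\Phi_b(u)+n(b'-b)$ for $b'\ge b$.

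Let $u_i(t)=\sum_{l\le i}w_lf_t(\xi_l)$, and set

$$\psi_i(z)=\frac{\Phi_{b_i}\big(u_{i-1}+b_if_\cdot(z)\big)-\Phi_{b_i}(u_{i-1})}{b_i}.$$

These functions are predictable and take values in $[0,1]$. Integrating $z$ against $\mu$ turns $m$ into $m+1$, so the sum over $m$ telescopes:

$$\int\psi_i\,d\mu=\frac1{nb_i}\Big(\mathrm E\sup_t\Big[u_{i-1}(t)+b_i\sum_{s\le n}f_t(\zeta_s)\Big]-\sup_tu_{i-1}(t)\Big)\le\Lambda.$$

Put $b_0=0$. Since $w_i/b_i\in[0,1]$, convexity gives

$$\Phi_{b_i}(u_i)\le\Phi_{b_i}(u_{i-1})+w_i\psi_i(\xi_i)\le\Phi_{b_{i-1}}(u_{i-1})+n(b_i-b_{i-1})+w_i\psi_i(\xi_i).$$

Summing over $i$ and using $\Phi_0(0)=0$ yields (9). □

The last lemma records two standard properties of Glivenko–Cantelli classes. Write

$$D(x,x',\xi)=|G(x,\xi)-G(x',\xi)|,\qquad\rho(x,x')=\int D(x,x',\xi)\,d\xi.$$

**Lemma 6** Let $\rho_n(x,x')=n^{-1}\sum_{s\le n}|f_x(Z_s)-f_{x'}(Z_s)|$. Under Assumption 3, $\mathrm E\|\rho_n-\rho\|_\infty\to0$, and $\mathscr X$ is totally bounded in the pseudometric $\rho$.

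*Proof.* Let $\sigma_s$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathrm E\|\rho_n-\rho\|_\infty\le8\,\mathrm E\sup_x\Big|\frac1n\sum_{s\le n}\sigma_sf_x(Z_s)\Big|\le16\Delta_n+\frac8{\sqrt n}\to0.$$

Thus some realization of some $\rho_n$ is uniformly as close to $\rho$ as we wish. The set $\mathscr X$ is totally bounded in each $\rho_n$, because the vectors $(f_x(Z_s))_{s\le n}$ lie in $[-1,1]^n$. □

*Proof of Theorem 1.* Fix $\varepsilon>0$. Take $\delta$ and $\{b_i\}$ from Assumption 4, and take $\eta$ from Lemma 3. Let

$$\mathscr T=\{(x,x'):\|x-x'\|\le\delta,\ \rho(x,x')\le\eta/2\}.$$

We show that, with probability at least $1-\varepsilon$,

$$\limsup_N\ \sup_{t\in\mathscr T}\frac1N\sum_{i=1}^N\frac{D(t,\xi_i)}{\phi_i(\xi_i)}\le2\varepsilon. \tag{10}$$

Put $\theta=\int H_\delta$. If $\theta=0$, there is nothing to prove. Otherwise let $\mu$ have density $H_\delta/\theta$, and let $f_t=D(t,\cdot)/H_\delta\in[0,1]$, with $0/0=0$.

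Apply Theorem 2 to the integrand $D/\theta$ on $\mathscr T$, with majorant $H_\delta/\theta$ and with iid sampling from $\pi$. Assumption 1 holds for this problem because $H_\delta\le2H$, and Assumption 5 holds by Lemma 4. By Lemma 6, the uniform error of this sampler tends to zero in mean. The constant $\Delta$ of this problem, which is defined by sampling from $\mu$, is therefore zero. Since $\theta\int f_t\,d\mu=\rho(t)\le\eta/2$, there is an $n$ for which the constant in Lemma 5 satisfies $\theta\Lambda\le\eta$.

Let $U_i=H_\delta(\xi_i)/\phi_i(\xi_i)$, and apply Lemma 5 with $w_i=\min\{U_i,b_i\}$. We obtain

$$\sup_{t\in\mathscr T}\sum_{i\le N}\frac{D(t,\xi_i)}{\phi_i(\xi_i)}\le\sum_{i\le N}w_i\psi_i(\xi_i)+nb_N+\sum_{i\le N}(U_i-b_i)_+.$$

Here $0\le w_i\psi_i(\xi_i)\le b_i$ and

$$\mathrm E[w_i\psi_i(\xi_i)\mid\mathscr F_{i-1}]\le\int H_\delta\psi_i\le\theta\Lambda\le\eta.$$

Lemma 3, the limit $b_N/N\to0$, and (5) now give (10).

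By compactness and Lemma 6, there is a finite set $\mathscr X_0\subset\mathscr X$ such that each $x$ has a partner $x'\in\mathscr X_0$ with $(x,x')\in\mathscr T$. Then

$$|\widehat g_N(x)-g(x)|\le\frac1N\sum_{i\le N}\frac{D(x,x',\xi_i)}{\phi_i(\xi_i)}+|\widehat g_N(x')-g(x')|+\frac\eta2.$$

By (10) and Assumption 2, $\limsup_N\|\widehat g_N-g\|_\infty\le3\varepsilon$ with probability at least $1-\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □

## 3 OPTIMAL SOLUTIONS AND CONVERGING PARAMETERS

The consequences for optimization follow as in Feng et al. (2018, Theorems 2–4). The continuity conditions now fall on $g$ alone.

Let $\mathscr X=\mathscr Y\times\mathscr Z$, where $y\in\mathscr Y$ is the decision and $z\in\mathscr Z$ is a nuisance parameter. Let $z_N$ be random points of $\mathscr Z$, not necessarily adapted, that converge to $z_*$ with probability one. Ordinary SAA is the case in which $\mathscr Z$ is a single point.

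**Theorem 4** Let Assumptions 1–4 hold, or let Assumptions 1, 3, and 5 hold. Suppose that $z\mapsto g(\cdot,z)$ is continuous in the supremum norm. Then, with probability one, $\widehat g_N(\cdot,z_N)$ converges uniformly to $g(\cdot,z_*)$, and the optimal values converge.

Suppose also that each $g(\cdot,z)$ is lower semicontinuous, and that $y_N$ minimizes $\widehat g_N(\cdot,z_N)$ to within $o(1)$. Then, with probability one, the distance from $y_N$ to the set of minimizers of $g(\cdot,z_*)$ tends to zero.

*Proof.* The uniform error is at most $\|\widehat g_N-g\|_\infty+\|g(\cdot,z_N)-g(\cdot,z_*)\|_\infty$. This tends to zero by Theorem 1 or Theorem 2, and it also bounds the difference between the optimal values. It follows that $g(y_N,z_*)\to\inf_yg(y,z_*)$. By lower semicontinuity, every limit point of $\{y_N\}$ is a minimizer. Compactness of $\mathscr Y$ gives the last claim. □

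## 4 POINTWISE STRONG LAWS FOR PREDICTABLE INTEGRANDS

Martingale proofs of pointwise convergence apply equally to predictable integrands, and so they verify Assumption 5. We give two such conditions. The first is the moment condition behind the pointwise theorem of Feng et al. (2018). The second allows infinite variance. Let $\beta_i=i/\log^2(i+1)$.

**Theorem 5** Under Assumption 1, either of the following conditions implies Assumption 5.

(a) $\sum_ii^{-(1+\alpha)}\mathrm E[W_i^{2\alpha}]<\infty$ for some $\alpha\ge1$.

(b) $\sum_ii^{-1}\mathrm E[(W_i-\beta_i)_+\mid\mathscr F_{i-1}]<\infty$ with probability one.

*Proof.* Let $X_i=W_i\psi_i(\xi_i)-\pi\psi_i$. By (3), these are martingale differences. Since $\pi\psi_i\to\pi\psi$, it suffices to show that $N^{-1}\sum_{i\le N}X_i\to0$.

Chow (1967) proved this for martingale differences with $\sum_ii^{-(1+\alpha)}\mathrm E|X_i|^{2\alpha}<\infty$. As $|X_i|\le W_i+1$, condition (a) is sufficient.

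For (b), split $W_i$ into $\min\{W_i,\beta_i\}$ and $(W_i-\beta_i)_+$, and split $X_i$ into the corresponding martingale differences. The first has variance at most $\beta_i$, and $\sum_i\beta_i/i^2<\infty$. Its averages therefore tend to zero.

For the second, a series of nonnegative adapted variables converges almost surely when the series of their conditional means does. Hence $\sum_ii^{-1}(W_i-\beta_i)_+<\infty$. Kronecker's lemma, applied to this series and to the one in (b), completes the proof. □

For instance, (b) holds if $\sup_i\mathrm E[W_i\log^q(1+W_i)]<\infty$ for some $q>1$.

## 5 NORMAL DISTRIBUTIONS AND NONSMOOTH FUNCTIONS

Let $\varphi(\mu,\sigma,\cdot)$ be the normal density on $\mathbb R^d$ with mean $\mu$ and covariance $\sigma^2I$. Take $\mathscr X\subset\mathbb R^d$ and $G(x,\xi)=F(x,\xi)\varphi(x,\bar\sigma,\xi)$.

Feng et al. (2018) treated this model with bounded sampling means, sampling variances at least $\bar\sigma^2$, and continuously differentiable $F$. They conjectured that their assumption on $F$ could be relaxed. Below, $F$ may be discontinuous, the sampler may be narrower than the target, and its mean may drift to infinity.

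**Assumption 6** The function $F$ is Borel, and $|F(x,\xi)|\le k_F\exp(b_F\|\xi\|)$ for some constants $k_F$ and $b_F$. The sampling densities are $\phi_i=\varphi(\mu_i,\sigma_i,\cdot)$, where, with probability one,

$$\inf_i\sigma_i>0\qquad\text{and}\qquad\limsup_{i\to\infty}\frac{\|\mu_i\|^2/(2\sigma_i^2)+d\log\sigma_i}{\log i}<1. \tag{11}$$

**Proposition 1** Under Assumption 6, the conclusions of Theorem 2 hold. In particular, the SAA converges uniformly with probability one if and only if it does so under iid sampling from one, and hence any, fixed normal density.

*Proof.* After rescaling $G$, we may take $H=\varphi(0,\sqrt2\,\bar\sigma,\cdot)$. Assumption 1 is immediate.

Fix a path on which (11) holds. There are $\kappa>0$ and $\tau<1$ such that, for large $i$,

$$(1+\kappa)\|\mu_i\|^2/(2\sigma_i^2)+d\log\sigma_i\le\tau\log i.$$

The inequality $\|\xi-\mu_i\|^2\le(1+\kappa)\|\mu_i\|^2+(1+1/\kappa)\|\xi\|^2$ then gives $1/\phi_i(\xi)\le Ci^\tau\exp(C\|\xi\|^2)$, where $C$ depends on the path but not on $i$. For sufficiently small $t>0$,

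$$\mathrm E[(W_i-\beta_i)_+\mid\mathscr F_{i-1}]=\int(H-\beta_i\phi_i)_+\le\beta_i^{-t}\int H^{1+t}\phi_i^{-t}\le C'(i^\tau/\beta_i)^t.$$

Thus condition (b) of Theorem 5 holds. □

The constant 1 in (11) cannot be increased. Suppose that $\sigma_i=\bar\sigma$ and $\|\mu_i\|^2=2\tau\bar\sigma^2\log i$ with $\tau>1$. The $i$th sample falls in the unit ball with probability $i^{-\tau+o(1)}$, so only finitely many samples do. If $F$ is the indicator of that ball, then $\widehat g_N\to0$ although $g>0$.

Assumption 3 can now be checked by any method for iid samples. For example, it holds if $F(\cdot,\xi)$ is continuous at each $x$ for almost every $\xi$, where the exceptional set may depend on $x$ (Shapiro et al. 2009, Chapter 7).

## 6 EXAMPLE: THE GROWTH CONDITION CANNOT BE WEAKENED

We complete the proof of Theorem 3. Let $b_i\ge1$ be nondecreasing and not tame. With $\ell_k=2^k/b_{2^k}$, this means that

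$$\sum_ke^{-c\ell_k}=\infty\quad\text{for every }c>0. \tag{12}$$

We construct a Glivenko–Cantelli class and a sampler with $W_i\le b_i$ that satisfies Assumption 1 and (6), but for which $\limsup_N\|\widehat g_N-g\|_\infty\ge1/2$ with probability one.

**The integrand.** Take $d=1$ and $H=\mathbf 1_{[0,1)}$. For $j\ge2$ write $K=2^j$. For $s=1,\dots,K^2$, let $A_{j,s}$ be the set of points of $[0,1)$ whose $s$th digit in base $K$ is zero. For fixed $j$, these sets are independent and have measure $1/K$.

Let $\mathscr X=\{0\}\cup\{1/l:l\in\mathbb N\}$. Put $G(0,\cdot)=0$, and let the functions $G(1/l,\cdot)$ enumerate the indicators of the sets $A_{j,s}$.

To check Assumption 3, fix $\varepsilon\in(0,1)$. The sets with $j\ge2/\varepsilon$ have measure at most $\varepsilon$. The probability that one of them contains at least $\varepsilon n$ of $n$ uniform points is at most

$$\sum_{j\ge2/\varepsilon}4^j2^n2^{-j\varepsilon n}\le\sum_{j\ge1}4^j2^{-j\varepsilon n/2}\to0.$$

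Only finitely many other sets remain, so $\Delta=0$.

**The sampler.** We use the densities

$$\phi_i=M_i^{-1}\mathbf 1_{[0,1)}+(1-M_i^{-1})\mathbf 1_{[1,2)}$$

with predictable $M_i\ge1$. A sample in $[0,1)$ is a *hit* and has weight $M_i$. Other samples have weight zero. The default is $M_i=1$.

Block $k$ consists of the indices $2^k<i\le2^{k+1}$. Stage $j$ uses a finite set $\mathscr K_j$ of blocks, chosen below, with $\min\mathscr K_j>1+\max\mathscr K_{j-1}$. The sample with index $2^{\min\mathscr K_j}$ is therefore a default sample. We use it to select $s_j$ uniformly from $\{1,\dots,K^2\}$.

In each block $k\in\mathscr K_j$, the sampler makes one *attempt*. An attempt has up to $K$ rounds of $T=2^k/K$ steps each. In round $r$ we set

$$m_r=(K+\lceil\ell_k\rceil)K^{K-r},\qquad M_i=T/m_r.$$

The round *succeeds* if it has exactly $m_r$ hits, all in $A_{j,s_j}$. The attempt stops at a hit outside $A_{j,s_j}$, at hit number $m_r+1$, or at the end of a round with too few hits. The sampler then uses the default for the rest of the block.

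We have $M_i\le2^k/\ell_k\le b_i$. For fixed $j$, we also have $M_i\ge1$ whenever $k$ is large and $\ell_k\le k$. Only such blocks are used.

Given the past, round $r$ succeeds with probability

$$p_r=K^{-m_r}\binom T{m_r}\Big(\frac{m_r}T\Big)^{m_r}\Big(1-\frac{m_r}T\Big)^{T-m_r}\ge(eK)^{-m_r}.$$

All $K$ rounds succeed with probability $q_k=p_1\cdots p_K\ge\exp(-c_j(1+\ell_k))$, where $c_j$ depends only on $j$. Blocks with $\ell_k>k$ contribute a finite amount to (12). We can therefore choose the sets $\mathscr K_j$ successively so that

$$1\le\sum_{k\in\mathscr K_j}q_k\le2. \tag{13}$$

**Uniform convergence fails.** By (13) and the conditional Borel–Cantelli lemma, infinitely many attempts succeed in all their rounds. Such an attempt in block $k$ places weight $KT=2^k$ on $A_{j,s_j}$. At $N=2^{k+1}$ the estimated measure of this set is at least $1/2$, while its true measure is $2^{-j}\to0$.

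**The fixed-integrand law holds.** Fix a Borel function $f$ with $|f|\le1$, and let $\bar f_{j,s}$ be its mean over $A_{j,s}$. For fixed $j$, the centered indicators of these sets are orthogonal. Bessel's inequality gives

$$\sum_{s=1}^{K^2}(\bar f_{j,s}-\pi f)^2\le K.$$

Hence $\mathrm E(\bar f_{j,s_j}-\pi f)^2\le2^{-j}$, and $\bar f_{j,s_j}\to\pi f$ with probability one.

Fix $\varepsilon>0$. Call a successful round *deviant* if the mean of $f$ over its hits differs from $\bar f_{j,s_j}$ by more than $\varepsilon$. Given the past and the success of the round, these hits are iid uniform on $A_{j,s_j}$. We use Hoeffding's inequality and the bound $m_{r+1}+\dots+m_K\le2m_r/K$. The probability that round $r$ in block $k$ is reached, succeeds, and is deviant is at most

$$2p_1\cdots p_r\,e^{-\varepsilon^2m_r/2}\le2q_k\exp\Big(\frac{2m_r\log(eK)}K-\frac{\varepsilon^2m_r}2\Big)\le2q_ke^{-\varepsilon^2K/4},$$

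where the last inequality holds for large $j$. By (13), stage $j$ contains a deviant round with probability at most $4Ke^{-\varepsilon^2K/4}$. This is summable in $j$, so with probability one only finitely many rounds are deviant.

Now consider the sum of the terms $W_if(\xi_i)-\pi f$. In all sufficiently late stages, each successful round contributes at most $2\varepsilon T$ in absolute value. A failed or unfinished round contributes at most $(m_r+1)T/m_r+T\le3T$.

Every partial sum over the attempt in block $k$ is therefore at most $(2\varepsilon+3/K)2^k$ in absolute value. Up to time $N$, all attempts together contribute at most $(4\varepsilon+o(1))N$. The default steps form a martingale with bounded increments and contribute $o(N)$. Since $\varepsilon$ is arbitrary, (6) holds. This proves Theorem 3. □

## 7 CONCLUSION

For the estimator (2), with an integrable envelope and the support condition, the Lipschitz condition can be replaced by the Glivenko–Cantelli property and a condition on the largest weights. The series (4) decides exactly which monotone bounds on the weights suffice. Under the scalar law in Assumption 5, adaptation does not change the limit of the uniform error or of the optimal value.

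Theorem 3 is a statement about all samplers that obey a given bound. We do not claim that Assumption 4 or Assumption 5 is necessary for an individual sampler. Section 6 shows that a characterization of individual samplers would have to involve more than strong laws for fixed integrands.
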